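# Distance Metric Learning with an Optimal Number of Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to logarithmic factors, how many products with the data matrix are needed to solve the metric learning model *DML-eig*. Ying and Li (2012) reach accuracy $\varepsilon$ with $\mathcal O(\varepsilon^{-2}\ln D)$ leading eigenvector computations, where $D$ is the number of dissimilar pairs. We give a randomized algorithm that uses $\widetilde{\mathcal O}(\varepsilon^{-5/7})$ matrix-vector products *in total*, and we prove that every randomized algorithm needs $\widetilde\Omega(\varepsilon^{-5/7})$. The principal new ingredient is a subspace method that exploits the rank-one form of the distance constraints. A variant of the algorithm improves the error after $t$ iterations from order $t^{-1/2}$ to $\widetilde{\mathcal O}(t^{-3/2})$. This rate is optimal among methods that add polylogarithmically many vectors per iteration.

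**Keywords:** metric learning, eigenvalue optimization, semi-definite programming, matrix-vector complexity, subspace methods, lower bounds

## 1. Introduction

A Mahalanobis metric is usually learned from pairs of examples marked as similar or dissimilar. In the DML-eig model of Ying and Li (2012), the smallest squared distance between dissimilar examples is maximized under a budget on the similar ones. They showed that this amounts to minimizing the largest eigenvalue of a symmetric matrix. Their main convergence result (their Theorem 7) states that a smoothed Frank-Wolfe method has error $\varepsilon$ after $\mathcal O(\varepsilon^{-2}\ln D)$ iterations on normalized data.

Each of those iterations computes a leading eigenvector. With the Lanczos method, the whole run takes $\widetilde{\mathcal O}(\varepsilon^{-5/2})$ products with the data matrix. Later solvers for general semi-definite programs (SDPs) have the same count (Carmon et al., 2019). Sampling the constraints, as in Garber and Hazan (2016), lowers it to $\widetilde{\mathcal O}(\varepsilon^{-2})$.

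In this work we find the optimal exponent. Call the reciprocal $k$ of the optimal value the *width*. Our first contribution is a subspace algorithm that attains relative accuracy $\delta$ with $\widetilde{\mathcal O}(k+\sqrt{k/\delta})$ products. Paired with a multiplicative weights method for instances of large width, it solves every instance to additive accuracy $\varepsilon$ with $\widetilde{\mathcal O}(\varepsilon^{-5/7})$ products (Theorem 9). Our second contribution is a matching lower bound for all adaptive randomized algorithms (Theorem 13). These are bounds on data access. The subspace algorithm also solves auxiliary convex problems exactly, and we make no claim about the arithmetic cost of that step.

Section 2 describes the model. Section 3 develops the algorithms, and Section 4 proves the lower bounds. Earlier work is discussed in Section 5, and Section 6 concludes. Two lemmas are proved in the appendices.

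## 2. Metric Learning Model and Packing Formulation

We first fix notation. Let $\langle X,Y\rangle=\mathbf{Tr}(X^\top Y)$, with associated norm $\|\cdot\|_F$. The spectrahedron is $\mathcal P=\{S\in\mathbb S^d_+:\mathbf{Tr}(S)=1\}$, and $\triangle$ is the simplex in $\mathbb R^D$. For $w\in\mathbb R_+^D$ we write $|w|=\sum_\tau w_\tau$. The letters $c,C$ denote positive absolute constants. The notation $\widetilde{\mathcal O},\widetilde\Omega$ hides powers of the logarithms of the problem parameters.

Let $X_{\mathcal S}\succ0$ be the scatter matrix of the similar pairs. For a dissimilar pair $\tau=(i,j)$, put $a_\tau=X_{\mathcal S}^{-1/2}(x_i-x_j)$. Let $A\in\mathbb R^{D\times d}$ have rows $a_\tau^\top$, and define
$$f(X)=\min_\tau a_\tau^\top Xa_\tau,\qquad M(w)=\sum_\tau w_\tau a_\tau a_\tau^\top .$$
By Theorem 1 of Ying and Li (2012), DML-eig is the problem
$$v=\max_{S\in\mathcal P}f(S)=\min_{u\in\triangle}\lambda_{\max}(M(u)).\tag{1}$$
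We assume that $\|a_\tau\|\le1$ for all $\tau$. If instead $\|a_\tau\|^2\le R$, replace $\varepsilon$ by $\varepsilon/R$. The bound of Ying and Li scales in the same way.

A *product* is an evaluation of $Ax$ or $A^\top y$ at a vector chosen by the algorithm. Algorithms see $A$ only through products, and other computation is not counted. Multiplying a vector by $M(w)$ takes two products.

Suppose that $v>0$, and let $k=1/v\ge1$. For $X\succeq0$ define $\operatorname{cost}(X)=\mathbf{Tr}(X)/f(X)$, with value $\infty$ if $f(X)=0$.

**Lemma 1** *We have*
$$k=\min_{X\succeq0}\operatorname{cost}(X)=\max\{|w|:w\ge0,\ M(w)\preceq I\},$$
*and $|w|\le k\lambda_{\max}(M(w))$ for every $w\ge0$. If $\operatorname{cost}(X)\le(1+\delta)k$, then $S=X/\mathbf{Tr}(X)$ satisfies $v-f(S)\le\delta/k$.*

**Proof** The claims in the first sentence follow from (1) by homogeneity. For the last claim, $f(S)=1/\operatorname{cost}(X)\ge(1-\delta)v$. ■

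## 3. Eigenvalue Optimization Algorithms

We give two algorithms that find a matrix of cost at most $(1+\delta)k$, where $0<\delta\le1$. The first is suited to large width and the second to small width. In Sections 3.1 and 3.2 the algorithms are given an integer $L$ such that
$$L\ge10,\qquad e^L\ge\max\{d,D,k,1/\delta\}.\tag{2}$$

### 3.1 Multiplicative Weights Algorithm for Large Width

The first algorithm updates a weight vector and a matrix multiplicatively. The following filter keeps $M(w)$ bounded. Its proof is in Appendix A.

**Lemma 2** *There is a randomized procedure* Filter *which, given $w\ge0$, uses $\mathcal O(L^3)$ products and returns $w^+$ and a matrix $Z\succeq0$ of rank $\mathcal O(L^2)$ such that*
$$w_\tau^+=w_\tau e^{-a_\tau^\top Za_\tau},\qquad |w^+|+\mathbf{Tr}(Z)\le|w|.$$
*If $M(w)\preceq32I$, then $M(w^+)\preceq16I$ with probability at least $1-e^{-8L}$.*

We may assume that $\delta$ is below a small absolute constant, and it suffices to obtain cost $(1+C\delta)k$. Afterwards one divides $\delta$ by a constant and increases $L$ by a constant. Put $T=\lceil L/\delta^2\rceil$ and $\Theta=\delta T\in[L/\delta,2L/\delta]$.

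On $[0,b]$, the function $e^{-x}$ has a uniform polynomial approximation with error $\xi$ and degree $\mathcal O\big(\sqrt{\max\{b,\ln(1/\xi)\}\ln(1/\xi)}\big)$ (Sachdeva and Vishnoi, 2014, Theorem 4.1). Take $x=4L-h/2$ and $\xi=e^{-11L}$, add $\xi$ to the approximation, and multiply by $e^{4L}$. This gives a polynomial $\pi$ of degree $\mathcal O(L/\sqrt\delta)$ with
$$e^h\le\pi(h)^2\le e^h+\delta/d\qquad\text{for }-L-\Theta\le h\le8L.\tag{3}$$

> **Initialization:** $w_1=(1/D,\dots,1/D)$ and $H_1=-(\ln d)I$
>
> **for** $t=1,\dots,T$ **do**
> - $x_t=\pi(H_t)g_t$, where $g_t\sim\mathcal N(0,I)$
> - $w'_{t,\tau}=w_{t,\tau}\exp\big(\delta-\delta(a_\tau^\top x_t)^2\big)$ for all $\tau$
> - $(w_{t+1},Z_t)=\text{Filter}(w'_t)$
> - $H_{t+1}=H_t+\delta(M(w_t)-I)$
>
> **Output:** $X=\sum_{t\le T}(\delta x_tx_t^\top+Z_t)$

Table 1: Multiplicative Weights Algorithm for DML-eig

We analyze an *ideal run*, which differs from Table 1 in two exceptional situations. If $\lambda_{\max}(H_t)>8L$, it uses $x_t=e^{H_t/2}g_t$. If the filter does not achieve $M(w_{t+1})\preceq16I$, it repeats the filter until this holds and adds up the resulting matrices $Z$.

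Write $E_t=e^{H_t}$. In the ideal run we always have $M(w_t)\preceq16I$, and hence $M(w_t')\preceq32I$ and $|w_t|\le16k$. By (3), the conditional covariance of $x_t$ lies between $E_t$ and $E_t+(\delta/d)I$. Define
$$\theta_t=\mathbf{Tr}(E_t),\qquad\Gamma_t=\langle M(w_t),E_t\rangle,\qquad\Psi_t=|w_t|+\theta_t+2\delta\Gamma_t .$$
Let $\mathbb E_t$ denote expectation given the first $t-1$ iterations.

**Lemma 3** *In the ideal run,*
$$\mathbb E_t[\Psi_{t+1}+\mathbf{Tr}(Z_t)]\le\Psi_t+(\delta+\delta^2)|w_t|-\delta(1-C\delta)\theta_t .$$

**Proof** Let $\sigma_\tau=a_\tau^\top E_ta_\tau$ and $\varphi(y)=(1+2y)^{-1/2}$. Since $a_\tau^\top x_t$ is a centered Gaussian of variance at least $\sigma_\tau$,
$$\mathbb E_tw'_{t,\tau}\le e^\delta w_{t,\tau}\varphi(\delta\sigma_\tau).$$
For $y\ge0$ and $s=\sqrt{1+2y}$, direct calculation gives
$$\varphi(y)-1+y=\tfrac{s+2}{s+1}\,y(1-\varphi(y))\le2y(1-\varphi(y)).$$
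Put $\Lambda_t=\sum_\tau w_{t,\tau}\sigma_\tau(1-\varphi(\delta\sigma_\tau))\ge0$. Lemma 2 then yields
$$\mathbb E_t[|w_{t+1}|+\mathbf{Tr}(Z_t)]\le(1+\delta+\delta^2)|w_t|-\delta\Gamma_t+2\delta\Lambda_t.\tag{4}$$
The matrix $H_{t+1}-H_t$ has operator norm at most $15\delta\le1$. By the Golden-Thompson inequality and the bound $e^z\le1+z+z^2$ for $|z|\le1$,
$$\theta_{t+1}\le\theta_t+\delta(\Gamma_t-\theta_t)+225\delta^2\theta_t.\tag{5}$$
Next,
$$E_{t+1}-E_t=\int_0^1e^{sH_{t+1}}(H_{t+1}-H_t)e^{(1-s)H_t}\,ds.$$
By Hölder's inequality for Schatten norms, this matrix has trace norm at most $15\delta e^{15\delta}\theta_t\le45\delta\theta_t$. Using $w_{t+1}\le w_t'$, $M(w_{t+1})\preceq16I$ and $\Gamma_t\le16\theta_t$, we get
$$\mathbb E_t\Gamma_{t+1}\le e^\delta(\Gamma_t-\Lambda_t)+720\delta\theta_t\le\Gamma_t-\Lambda_t+752\delta\theta_t.\tag{6}$$
Adding (4), (5) and $2\delta$ times (6) proves the lemma. ■

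**Theorem 4** *Under (2), one can compute $X\succeq0$ of rank $\mathcal O(L^3\delta^{-2})$, together with $\operatorname{cost}(X)$, using $\mathcal O(L^4\delta^{-5/2})$ products. With probability at least $0.99$, $\operatorname{cost}(X)\le(1+\delta)k$.*

**Proof** The matrix $H_t$ is $M(\delta\sum_{s<t}w_s)$ minus a multiple of $I$. An iteration therefore takes $\mathcal O(L/\sqrt\delta+L^3)$ products. The numbers $a_\tau^\top Xa_\tau$ are obtained along the way.

Consider the ideal run. Since $\Psi_1\le3$, Lemma 3 gives, for $t\le T$,
$$\mathbb E\Psi_{t+1}+(1-C\delta)\,\mathbb E\sum_{s\le t}\big(\delta\theta_s+\mathbf{Tr}(Z_s)\big)\le3+(1+\delta)\,\mathbb E\sum_{s\le t}\delta|w_s|.\tag{7}$$
In particular, $\mathbb E\theta_t\le3+32k\Theta\le e^{3L}$ for $t\le T+1$. By Lemma 1,
$$\sum_{t\le T}\delta|w_t|\le k\big(\lambda_{\max}(H_{T+1})+\ln d+\Theta\big)\le k(\ln\theta_{T+1}+L+\Theta).$$
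By Jensen's inequality, the right-hand side has expectation at most $(1+4\delta)k\Theta$. Substituting this into (7) and using $\mathbb E_t\|x_t\|^2\le\theta_t+\delta$, we obtain $\mathbb E\,\mathbf{Tr}(X)\le(1+C\delta)k\Theta$.

On the other hand,
$$D^{-1}\exp(\Theta-a_\tau^\top Xa_\tau)=w_{T+1,\tau}\le16k,$$
so $f(X)\ge\Theta-3L\ge(1-3\delta)\Theta$. The nonnegative variable $\operatorname{cost}(X)-k$ thus has mean at most $C\delta k$. With probability at least $0.995$, it is at most $200C\delta k$.

Finally, $T\le e^{3L}$ and $\Pr(\lambda_{\max}(H_t)>8L)\le e^{-8L}\mathbb E\theta_t\le e^{-5L}$. Together with Lemma 2, this shows that the ideal and actual runs coincide with probability at least $1-2e^{-2L}$. ■

### 3.2 Subspace Algorithm for Small Width

The second algorithm maintains a subspace $V\subseteq\mathbb R^d$. Let $P$ be the orthogonal projector onto $V$, and let $Q=I-P$. One product per basis vector reveals $AP$, so optimizing over matrices supported on $V$ needs no further products.

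Fix $\gamma\in[\delta,1]$ and put $\beta=20L/\gamma$. For symmetric $N\succ-I$ define
$$G(N)=\sum_\tau e^{\beta-a_\tau^\top Na_\tau}+\mathbf{Tr}(N)-\ln\det(I+N),\qquad G_V=\min_{N=PNP}G(N).$$
The function $G$ is strictly convex with compact sublevel sets, so the minimizer exists and is unique. From now on $N$ denotes this minimizer, and
$$w_\tau=e^{\beta-a_\tau^\top Na_\tau},\qquad M=M(w),\qquad X=I+N .$$
The optimality condition is $P(I-M-X^{-1})P=0$. Since $X$ is the identity on $V^\perp$, this reads
$$X^{-1}=I-PMP.\tag{8}$$
In particular, $N\succeq0$.

**Lemma 5** *(a) If $|w|\le(1+\gamma/8)k$, then $\operatorname{cost}(N)\le(1+\gamma/2)k$.*

*(b) If $V$ contains the range of a matrix $X_0\succeq0$ with $\operatorname{cost}(X_0)\le(1+\gamma)k$, then $G_V-\inf G\le26Lk$.*

**Proof** (a) We have $a_\tau^\top Na_\tau=\beta-\ln w_\tau\ge\beta-2L$. By (8), $N=PMP(I+N)$. Using $\mathbf{Tr}(M)\le|w|$ and $-z\ln z\le(L-1)z+e^{-L}$, we find
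$$\mathbf{Tr}(N)\le|w|+\sum_\tau w_\tau(\beta-\ln w_\tau)\le(\beta+L)|w|+1 .$$
Hence
$$\operatorname{cost}(N)\le(1+\gamma/8)k\,\frac{\beta+2L}{\beta-2L}\le(1+\gamma/2)k.$$

(b) Evaluating $G$ at $(\beta+L)X_0/f(X_0)$ gives
$$G_V\le1+(\beta+L)(1+\gamma)k\le(\beta+23L)k.$$
For the lower bound, let $w^\circ$ be $1-1/\beta$ times an optimal vector in Lemma 1, and let $M^\circ=M(w^\circ)$. We have $e^z\ge w^\circ_\tau(1+z-\ln w^\circ_\tau)$ for all $z$, and $w^\circ_\tau\le e^L$. Thus every $N'\succ-I$ satisfies
$$G(N')\ge(1+\beta-L)|w^\circ|+\langle I-M^\circ,N'\rangle-\ln\det(I+N').$$
The first term is at least $(\beta-L)k$. The rest is minimized at $I+N'=(I-M^\circ)^{-1}$, where it equals $\mathbf{Tr}(M^\circ)+\ln\det(I-M^\circ)$.

The eigenvalues of $M^\circ$ lie in $[0,1-1/\beta]$ and sum to at most $(1-1/\beta)k$. Concavity of $\ln(1-z)$ gives $\ln\det(I-M^\circ)\ge-k\ln\beta\ge-2Lk$. Hence $\inf G\ge(\beta-3L)k$. ■

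We enlarge $V$ by two vectors. The first is a random residual,
$$y=PX^{1/2}g,\qquad x=QMy,\qquad g\sim\mathcal N(0,I).\tag{9}$$
The second is a unit vector $z\perp V$, obtained by $\mathcal O(L)$ steps of the power method on $QMQ$ from a random start. With probability at least $1/2$ it satisfies $z^\top Mz\ge\frac12\lambda_{\max}(QMQ)$ (Kuczyński and Woźniakowski, 1992). We omit $z$ if $QMQ=0$. Put
$$V^+=V+\operatorname{span}\{x,z\},\qquad K=QMPX^{1/2},\qquad\rho=\|K\|_F^2 .$$
Thus $x=Kg$ and $\mathbb E\|x\|^2=\rho$.

The next two lemmas show that progress is made whatever the size of $\rho$. If $\rho$ is large, $G_V$ decreases. If $\rho$ is small, $V$ moves closer to the range of an optimal solution. Both proofs use the fact that a positive semi-definite Gaussian quadratic form $q$ has $\mathbb Eq^2\le3(\mathbb Eq)^2$. By the Paley-Zygmund inequality,
$$\Pr(q\ge\tfrac12\mathbb Eq)\ge\tfrac1{12}.\tag{10}$$

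**Lemma 6** *If $\lambda_{\max}(QMQ)>1/2$, then $\mathbb E[G_V-G_{V^+}]\ge c$. Otherwise,*
$$\mathbb E[G_V-G_{V^+}]\ge c\min\Big\{1,\frac{\rho}{\dim V+\beta L}\Big\}.$$

**Proof** We always have $G_{V^+}\le G_V$. In the first case, $z^\top Mz\ge1/4$ with probability at least $1/2$. Since $(a_\tau^\top z)^2\le1$ and $z\perp V$, for $s\ge0$ we have
$$G(N+szz^\top)-G(N)\le-(s-s^2/2)\,z^\top Mz+s^2/2 .$$
On that event, the choice $s=1/5$ gives a decrease of at least $1/40$.

In the second case we may assume $\rho>0$. Put $\sigma_\tau=1+a_\tau^\top Na_\tau$, which bounds the variance of $a_\tau^\top y$. By (10), Markov's inequality and the Gaussian tail bound, with probability at least $\frac1{12}-\frac1{100}-2e^{-L}\ge\frac1{20}$ we have
$$\|x\|^2\ge\rho/2,\qquad\|Pg\|^2\le100\dim V,\qquad(a_\tau^\top y)^2\le4L\sigma_\tau\ \text{ for all }\tau .$$
Assume these inequalities. Let $\hat x=x/\|x\|$ and $\kappa=100(\dim V+\beta L)$. For $0\le s\le\kappa^{-1/2}$, define $N_s$ by
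$$I+N_s=(I+s\hat xy^\top X^{-1})\,X\,(I+sX^{-1}y\hat x^\top).$$
Expanding the product gives
$$N_s=N+s(\hat xy^\top+y\hat x^\top)+s^2\|Pg\|^2\hat x\hat x^\top,$$
which is supported on $V^+$. Since $y$ and $X^{-1}y$ lie in $V$ and $\hat x\perp V$,
$$\det(I+N_s)=\det X,\qquad\mathbf{Tr}(N_s)=\mathbf{Tr}(N)+s^2\|Pg\|^2.$$

Put $h_\tau=2s(a_\tau^\top\hat x)(a_\tau^\top y)$. The exponential sum in $G(N_s)$ is at most
$$\sum_\tau w_\tau e^{-h_\tau}\le|w|-2s\|x\|+\tfrac12\sum_\tau w_\tau h_\tau^2e^{|h_\tau|},$$
where we used $\hat x^\top My=\|x\|$. We split the last term into two parts.

- If $\sigma_\tau\le4\beta$, then $h_\tau^2\le64\beta Ls^2(a_\tau^\top\hat x)^2\le1$. Since $\hat x^\top M\hat x\le1/2$, these indices contribute at most $44\beta Ls^2$.
- If $\sigma_\tau>4\beta$, then $w_\tau=e^{\beta+1-\sigma_\tau}\le e^{-\sigma_\tau/2}$, $h_\tau^2\le16Ls^2\sigma_\tau$ and $|h_\tau|\le\sigma_\tau/8$. Each such index contributes at most $8Ls^2\sigma_\tau e^{-3\sigma_\tau/8}\le64Ls^2e^{-\beta}$. Since $D\le e^\beta$ and $\beta\ge200$, together they contribute at most $\beta Ls^2$.

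Therefore $G(N_s)\le G(N)-2s\|x\|+\kappa s^2$. Taking $s=\min\{\|x\|/\kappa,\kappa^{-1/2}\}$ gives a decrease of at least $\min\{1,\|x\|^2/\kappa\}$, which proves the lemma. ■

By Lemma 1 there is a matrix $Y$ with $\|Y\|_F^2=k$ and $f(YY^\top)=1$. Fix one, and define $\zeta(V)=\|QY\|_F^2\le k$.

**Lemma 7** *If $\lambda_{\max}(QMQ)\le1/2$ and $|w|>(1+\gamma/8)k$, then $\rho>0$ and*
$$\mathbb E[\zeta(V)-\zeta(V^+)]\ge c\,\frac{\zeta(V)+\gamma k}{\rho}.$$

**Proof** Write $\zeta=\zeta(V)$ and $U=X^{-1/2}PY$. Then $QMPY=KU$. By (8),
$$\langle PMP,YY^\top\rangle=k-\zeta-\|U\|_F^2.$$
Splitting $M$ into blocks, we obtain
$$|w|\le\langle M,YY^\top\rangle\le k-\zeta-\|U\|_F^2+2\langle K^\top Y,U\rangle+\zeta/2\le k-\zeta/2+\|K^\top Y\|_F^2 .$$
Hence
$$\mathbb E\|Y^\top x\|^2=\|K^\top Y\|_F^2\ge\zeta/2+\gamma k/8,$$
and in particular $\rho>0$. By (10) and Markov's inequality, with probability at least $1/24$ the quantity $\|Y^\top x\|^2$ is at least half its mean while $\|x\|^2\le24\rho$. Since $x\perp V$, we have $\zeta(V)-\zeta(V^+)\ge\|Y^\top x\|^2/\|x\|^2$. The claim follows. ■

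> **Input:** $\delta$; a matrix $X_0$ from Theorem 4 with relative accuracy $1$; $\hat k=\operatorname{cost}(X_0)$
>
> **Initialization:** $V=\operatorname{range}(X_0)$ and $n=\big\lceil C_0L^5\big(\hat k+\sqrt{\hat k/\delta}\big)\big\rceil$
>
> **for** $\gamma=1,\frac12,\frac14,\dots$ with $\gamma>\delta$, **repeat** $n$ times
> - compute the minimizer $N$ of $G$ on $V$, with $\beta=20L/\gamma$
> - draw $x$ by (9), and compute $z$ by the power method
> - replace $V$ by $V+\operatorname{span}\{x,z\}$
>
> **Output:** the matrix of least cost among $X_0$ and all the matrices $N$

Table 2: Subspace Algorithm for DML-eig

**Theorem 8** *Assume (2) and $\hat k\le2k$, and let $C_0$ be a sufficiently large absolute constant. The algorithm in Table 2 uses $\mathcal O\big(L^7(k+\sqrt{k/\delta})\big)$ products. With probability at least $0.99$, its output has cost at most $(1+\delta)k$.*

**Proof** There are at most $2L$ phases, one for each $\gamma$, and each iteration uses $\mathcal O(L)$ products. The cost of each $N$ is computed from $AP$. This gives the count. Since $X_0$ has rank $\mathcal O(L^3)$, we also have $\dim V\le5Ln$ throughout.

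Suppose that at the start of phase $\gamma$, the subspace $V$ contains the range of a matrix of cost at most $(1+\gamma)k$. This holds for $\gamma=1$. Call an iteration *successful* if $|w|\le(1+\gamma/8)k$. By Lemma 5(a), one successful iteration yields cost at most $(1+\gamma/2)k$ and establishes the hypothesis for the next phase.

Within the phase, consider
$$\Phi(V)=\frac{G_V-\inf G}{k}+\ln\Big(1+\frac{\zeta(V)}{\gamma k}\Big).$$
Both terms are nonnegative and nonincreasing as $V$ grows. By Lemma 5(b), $\Phi\le28L$ at the start of the phase.

Put $\bar n=5Ln+20L^2/\delta$, so that $\dim V+\beta L\le\bar n$. Whether an iteration is successful is determined before its random vectors are drawn. By Lemmas 6 and 7, an unsuccessful iteration decreases $\Phi$ in conditional expectation either by at least $c/k$, or by at least
$$c\Big(\frac1k\min\Big\{1,\frac\rho{\bar n}\Big\}+\frac1\rho\Big).$$
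By the arithmetic-geometric mean inequality, the decrease is in both cases at least $c/(k+\sqrt{k\bar n})$. Summing over the phase gives
$$\Pr(\text{all $n$ iterations are unsuccessful})\le\frac{CL\big(k+\sqrt{5kLn}+L\sqrt{20k/\delta}\big)}{n}.$$
For large $C_0$ this is at most $1/(200L)$. A union bound over the phases finishes the proof. ■

### 3.3 Combined Algorithm

We can now prove the main upper bound.

**Theorem 9** *Let $0<\varepsilon\le1/2$. There is a randomized algorithm that uses*
$$\mathcal O\big(\varepsilon^{-5/7}\ln^7(dD/\varepsilon)\big)$$
*products and, for every instance with $\|a_\tau\|\le1$, returns $S\in\mathcal P$ such that $v-f(S)\le\varepsilon$ with probability at least $0.98$.*

**Proof** Take $L=\lceil10+\ln(dD/\varepsilon)\rceil$. Apply Theorem 4 with relative accuracy $1$ to obtain $X_0$ and $\hat k=\operatorname{cost}(X_0)\ge1$. If $\hat k>2/\varepsilon$, return any rank-one matrix in $\mathcal P$. Otherwise put $\delta=\varepsilon\hat k/2\in[\varepsilon/2,1]$ and proceed as follows.

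- If $\hat k\ge\varepsilon^{-5/7}$, use Theorem 4. Here $\delta\ge\varepsilon^{2/7}/2$, so $\delta^{-5/2}=\mathcal O(\varepsilon^{-5/7})$.
- If $\hat k<\varepsilon^{-5/7}$, use Table 2. Here $\hat k+\sqrt{\hat k/\delta}\le\varepsilon^{-5/7}+\sqrt{2/\varepsilon}$.

Return the result, normalized to have trace one. The bound on the number of products holds in every run.

If $v\le\varepsilon$, every $S\in\mathcal P$ is accurate enough. If $v>\varepsilon$, then (2) holds. With probability at least $0.98$, we then have $\hat k\le2k$ and a final cost of at most $(1+\delta)k$. Lemma 1 gives $v-f(S)\le\delta/k\le\varepsilon$. ■

One can instead switch between the two algorithms at $\hat k=\varepsilon^{-2/3}$. Then $\delta^{-2}\le4\varepsilon^{-2/3}$ in the first case, and $\hat k+\sqrt{\hat k/\delta}=\mathcal O(\varepsilon^{-2/3})$ in the second. Both the number of iterations and the rank of the output become $\widetilde{\mathcal O}(\varepsilon^{-2/3})$. A budget of $t$ iterations therefore gives error $\widetilde{\mathcal O}(t^{-3/2})$, whereas Theorem 7 of Ying and Li (2012) gives order $t^{-1/2}$.

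## 4. Lower Bounds

We now show that neither exponent can be improved. Any vectors $a_\tau$ define a DML-eig instance: take the similar pairs $(0,e_i)$ for $i\le d$ and the dissimilar pairs $(0,a_\tau)$. We begin with constraints that force a good solution to have a flat spectrum.

**Lemma 10** *For $d\ge2$ there are $D\le d^6$ unit vectors $b_\tau\in\mathbb R^d$ such that every symmetric $\Sigma$ satisfies*
$$d\min_\tau b_\tau^\top\Sigma b_\tau\le\mathbf{Tr}(\Sigma)-\tfrac15\|\Sigma^\circ\|_F,\qquad\text{where }\Sigma^\circ=\Sigma-\frac{\mathbf{Tr}(\Sigma)}dI .$$

**Proof** By Carathéodory's theorem, some distribution on at most $\binom{d+6}6\le d^6$ unit vectors has the same moments up to degree six as the uniform distribution on the sphere. Let $b$ have this distribution, and let the $b_\tau$ be its support.

Assume $\Sigma^\circ\ne0$, and put $\xi=d\,b^\top\Sigma^\circ b/\|\Sigma^\circ\|_F$. For a standard Gaussian $g$, the first three moments of $g^\top\Sigma^\circ g$ are $0$, $2\|\Sigma^\circ\|_F^2$ and $8\mathbf{Tr}((\Sigma^\circ)^3)$. Dividing by the corresponding moments of $\|g\|^2$ gives
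$$\mathbb E\xi=0,\qquad\mathbb E\xi^2=\frac{2d}{d+2}\ge1,\qquad\mathbb E\xi^3\le\frac{8d^2}{(d+2)(d+4)}\le4\mathbb E\xi^2 .$$
With $\alpha=-\min\xi\ge0$, it follows that
$$0\le\mathbb E[(\xi+\alpha)(\xi-4)^2]\le(17\alpha-4)\mathbb E\xi^2.$$
Hence $\alpha\ge4/17>1/5$. ■

**Corollary 11** *For every $t\ge1$ there is an instance with $\|a_\tau\|=1$ on which every $S\in\mathcal P$ of rank at most $t$ has $v-f(S)\ge t^{-3/2}/15$.*

**Proof** Take $d=2t$ and $a_\tau=b_\tau$. Then $v\ge f(I/d)=1/d$, while $\|S^\circ\|_F^2\ge1/t-1/d=1/d$. Lemma 10 gives $v-f(S)\ge d^{-3/2}/5$. ■

To obtain the larger exponent $5/7$, we hide the good directions in the kernel of a Wishart matrix. The next lemma, proved in Appendix B, bounds how quickly such directions can be found.

**Lemma 12** *Let $r,m$ be integers with $\sqrt d\le r\le d/8$ and $1\le m\le d/4$, and let $\lambda=r^2/d$. Let $W=F^\top F$, where $F\in\mathbb R^{(d-r)\times d}$ has independent standard Gaussian entries. Suppose that a randomized algorithm adaptively queries $Wu_1,\dots,Wu_m$, where $U=(u_1,\dots,u_m)$ has orthonormal columns. Then the number $\nu$ of eigenvalues of $U^\top WU$ in $[0,\lambda]$ satisfies $\mathbb E\nu\le26mr/d$.*

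**Theorem 13** *For every sufficiently small $\varepsilon$ there are $d$ and $D$, polynomial in $1/\varepsilon$, with the following property. Suppose that a randomized algorithm uses at most $q$ products and, on every $D\times d$ instance with $\|a_\tau\|\le1$, returns $S\in\mathcal P$ such that $v-f(S)\le\varepsilon$ with probability at least $2/3$. Then*
$$q\ge c\,\big(\varepsilon\ln(1/\varepsilon)\big)^{-5/7}.$$

**Proof** For large $d$ put
$$r=\lceil12\,d^{4/5}(\ln d)^{1/5}\rceil,\qquad\delta=6\sqrt{(\ln d)/r},\qquad\lambda=r^2/d .$$
Then $\lambda\ge72\delta d$, and $\delta/d$ has order $d^{-7/5}(\ln d)^{2/5}$. Choose the largest $d$ with $\delta/d\ge\varepsilon$. This $d$ has order $\varepsilon^{-5/7}\ln^{2/7}(1/\varepsilon)$, so it suffices to show that $q\ge cd/\ln d$. We may assume $q\le d/8$.

Take $W$ from Lemma 12 and $b_\tau$ from Lemma 10, and define
$$B=I-\frac W{9d},\qquad a_\tau=Bb_\tau .$$
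A product with $A$ or $A^\top$ can be simulated by one product with $W$.

We use two standard estimates. First, $W\preceq9dI$ with probability at least $1-e^{-d/2}$ (Davidson and Szarek, 2001). Second, the projector $\Pi$ onto $\ker W$ is uniformly distributed with rank $r$, so
$$\Pr\big(b_\tau^\top\Pi b_\tau<(1-\delta)r/d\big)\le e^{-r\delta^2/4}=d^{-9}$$
for each $\tau$ (Dasgupta and Gupta, 2003). Since $B\Pi B=\Pi$, with probability $1-o(1)$ we have $0\preceq B\preceq I$ and $v\ge f(\Pi/r)\ge(1-\delta)/d$. In particular, $\|a_\tau\|\le1$. Let $\mathcal E$ be the event that these properties hold and the algorithm succeeds. Then $\Pr(\mathcal E)\ge1/2$.

Put $\Sigma=BSB$. On $\mathcal E$, Lemma 10 and $B^2\preceq B$ give
$$1-2\delta\le\mathbf{Tr}(\Sigma)-\tfrac15\|\Sigma^\circ\|_F,\qquad\mathbf{Tr}(\Sigma)\le1-\frac{\langle W,S\rangle}{9d}.$$
Since $BWB\preceq W$, it follows that on $\mathcal E$,
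$$1-2\delta\le\mathbf{Tr}(\Sigma)\le1,\qquad\langle W,\Sigma\rangle\le18\delta d\le\lambda/4,\qquad\|\Sigma\|_F^2\le100\delta^2+1/d.\tag{11}$$

Now extend the algorithm. Compute $x_i=BS^{1/2}g_i$ for $r$ independent standard Gaussian vectors $g_i$, and then query each $Wx_i$. In total this takes at most $m=q+2r\le d/4$ products with $W$. After orthonormalizing the queries and padding them to exactly $m$, we are in the setting of Lemma 12. The range of $U$ contains that of $\widehat\Sigma=\frac1r\sum_ix_ix_i^\top$.

Let $\Pi_0$ be the spectral projector of $U^\top WU$ for $[0,\lambda]$. Then $I\preceq\Pi_0+U^\top WU/\lambda$, and so
$$\mathbf{Tr}(\widehat\Sigma)-\langle W,\widehat\Sigma\rangle/\lambda\le\sqrt\nu\,\|\widehat\Sigma\|_F.\tag{12}$$
Given $W$ and $S$, the matrix $\widehat\Sigma$ has mean $\Sigma$. On $\mathcal E$ it also satisfies
$$\mathbb E\big[\|\widehat\Sigma\|_F^2\mid W,S\big]=\|\Sigma\|_F^2+\frac{\|\Sigma\|_F^2+\mathbf{Tr}(\Sigma)^2}r\le101\delta^2 .$$
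Multiply (12) by the indicator of $\mathcal E$ and take expectations. By (11) and the Cauchy-Schwarz inequality,
$$\tfrac14\le\Pr(\mathcal E)\big(\tfrac34-2\delta\big)\le\delta\sqrt{101\,\mathbb E\nu}.$$
Thus $\mathbb E\nu\ge cr/\ln d$, and Lemma 12 gives $q+2r\ge cd/\ln d$. Since $r=o(d/\ln d)$, the theorem follows. ■

## 5. Related Work and Discussion

Ying and Li (2012) combined entropy smoothing with the Frank-Wolfe method. Nemirovski (2004) and Nesterov (2007) need only $\widetilde{\mathcal O}(1/\varepsilon)$ iterations, but each involves a full matrix exponential. Baes et al. (2013) and Carmon et al. (2019) replaced the exponential by random sketches, and the latter obtained $\widetilde{\mathcal O}(\varepsilon^{-5/2})$ products. These methods allow arbitrary symmetric constraint matrices. Our subspace algorithm uses the form $a_\tau a_\tau^\top$, notably through the inequality $\mathbf{Tr}(M(w))\le|w|$ in Lemma 5.

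Garber and Hazan (2016) and Brandão et al. (2026) designed sublinear-time solvers that read individual entries of the input. Theorem 13 counts products and gives no running time lower bound for such solvers.

Allen-Zhu et al. (2016) and Jambulapati et al. (2020) studied width-independent solvers for packing SDPs. The bounds stated in the latter paper amount to $\widetilde{\mathcal O}(\delta^{-5})$ passes over the input. Section 3.1 belongs to this line of work. It uses sketched matrix multiplicative weights (Arora and Kale, 2007), with one random vector per step as in Carmon et al. (2019). The filter, its Schatten potential and the trace inequality in Appendix A are adapted from robust principal component analysis (Jambulapati et al., 2020; Diakonikolas et al., 2023).

Enlarging a subspace by residuals goes back to Davidson (1975), and optimizing over a small subspace is central to the spectral bundle method (Helmberg and Rendl, 2000). The log-determinant regularizer is familiar in metric learning from Davis et al. (2007). To our knowledge, the trade-off between Lemmas 6 and 7 and the resulting bound $\widetilde{\mathcal O}(k+\sqrt{k/\delta})$ are new.

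Karmarkar et al. (2026) proved the closest result in our access model. They solve zero-sum games and hard-margin support vector machines with $\widetilde{\mathcal O}(\varepsilon^{-2/3})$ products, also without charging for other computation. Since $5/7>2/3$, Theorem 13 shows that DML-eig is strictly harder than those problems. Diakonikolas and Kornowski (2026) settled the deterministic complexity of packing and covering linear programs at relative accuracy.

The Schur complement property of Wishart matrices in Appendix B is due to Braverman et al. (2020). Rectangular versions, and related lower bounds for finding many spectral directions, appear in Wu et al. (2026) and Zhang et al. (2026). We prove the form we need directly. Lemma 10 connects it to metric learning.

## 6. Conclusion

We have shown that the randomized matrix-vector complexity of DML-eig is $\varepsilon^{-5/7}$ up to logarithmic factors. The hardest instances have width about $\varepsilon^{-5/7}$, where the costs of our two algorithms meet. We also obtained the optimal rate $t^{-3/2}$ in terms of the rank of the learned metric.

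Several questions remain. The logarithmic factors have not been optimized, and a practical version of Table 2 would need an analysis of inexact restricted solves. It would also be interesting to treat LMNN, whose constraint matrices have rank two and are indefinite.

## Appendix A. Proof of Lemma 2

Let $p=2L$ and $m=160L$. The filter performs $2(p+1)$ steps of the following kind.

Given the current $w$, put $M=M(w)$. Draw $x_i=M^Lg_i$ for $m$ independent standard Gaussian vectors $g_i$, and set
$$J=\frac1m\sum_ix_ix_i^\top,\qquad y_\tau=a_\tau^\top Ja_\tau.$$
Let $s\ge0$ be the smallest number such that
$$\sum_\tau w_\tau e^{-sy_\tau}y_\tau\le\mathbf{Tr}(J).\tag{13}$$
If $J=0$, then $s=0$. Otherwise $s$ exists because the left-hand side tends to zero. Replace $w_\tau$ by $w'_\tau=w_\tau e^{-sy_\tau}$, and add $sJ$ to $Z$, which is initially zero. By the minimality of $s$,
$$|w|-|w'|=\int_0^s\sum_\tau w_\tau e^{-ty_\tau}y_\tau\,dt\ge s\,\mathbf{Tr}(J).$$
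A step uses $\mathcal O(L^2)$ products and adds rank at most $m$. This proves every claim except the spectral bound.

For any fixed $a$, the variable $a^\top Ja$ is distributed as $(a^\top M^pa)\chi_m^2/m$. Each of the events $\chi_m^2<m/2$ and $\chi_m^2>2m$ has probability at most $e^{-m/16}$. Apply this to the $a_\tau$ and to the coordinate vectors. With probability at least $1-e^{-8L}$, every step satisfies $y_\tau\ge\frac12a_\tau^\top M^pa_\tau$ for all $\tau$, and $\mathbf{Tr}(J)\le2\mathbf{Tr}(M^p)$. Assume this event.

Let $M'=M(w')\preceq M$ have orthonormal eigenvectors $z_i$ with eigenvalues $\mu_i$. Jensen's inequality gives $z_i^\top M^pz_i\ge(z_i^\top Mz_i)^p\ge\mu_i^p$. Together with (13), this yields
$$\mathbf{Tr}(M'^{\,p+1})\le\langle M',M^p\rangle\le2\langle M',J\rangle\le4\mathbf{Tr}(M^p)\le\tfrac12\mathbf{Tr}(M^{p+1})+4d\,8^p .$$
The last step uses $\mu^p\le\mu^{p+1}/8+8^p$ for $\mu\ge0$.

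Initially $\mathbf{Tr}(M^{p+1})\le d\,32^{p+1}$. After $2(p+1)$ steps it is therefore at most $2d\,8^{p+1}\le16^{p+1}$. Hence $M(w^+)\preceq16I$. ■

## Appendix B. Proof of Lemma 12

Condition on the internal randomness of the algorithm. For $j>r$, let $\mathcal W_j$ be the law of $F^\top F$ for a standard Gaussian $F\in\mathbb R^{(j-r)\times j}$. Define
$$h_j=\mathbb E_{W\sim\mathcal W_j}\ln\det(W+\lambda I).$$

After $i$ queries, write $W$ in an orthonormal basis that begins with $u_1,\dots,u_i$ and is determined by the answers so far. We claim that
$$W=\begin{pmatrix}W_0&W_1^\top\\W_1&W_1W_0^{-1}W_1^\top+\widetilde W\end{pmatrix},$$
where $W_0\succ0$ and $W_1$ are known, and $\widetilde W$ has conditional law $\mathcal W_{d-i}$.

The claim is trivial for $i=0$. For the induction step, rotate the last $d-i$ coordinates so that $u_{i+1}$ is the first of them. Write $\widetilde W=F^\top F$ with $F=(g,F')$. The new answer reveals exactly $\|g\|^2$ and $F'^\top g$. The new pivot is $\|g\|^2\sim\chi^2_{d-i-r}$, and the new Schur complement is
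$$F'^\top(I-gg^\top/\|g\|^2)F'.$$
Given $g$ and $F'^\top g$, this matrix has law $\mathcal W_{d-i-1}$. The claim follows.

For $i=m$ we have $W_0=U^\top WU$, and $\det W_0$ is the product of the pivots. The Schur complement of the leading block of $W+\lambda I$ is
$$\widetilde W+\lambda I+W_1\big(W_0^{-1}-(W_0+\lambda I)^{-1}\big)W_1^\top\succeq\widetilde W+\lambda I .$$
Hence $\det(W_0+\lambda I)\le\det(W+\lambda I)/\det(\widetilde W+\lambda I)$, and
$$(\ln2)\,\mathbb E\nu\le\mathbb E\ln\det(I+\lambda W_0^{-1})\le\sum_{j=d-m}^{d-1}\big(h_{j+1}-h_j-\mathbb E\ln\chi^2_{j+1-r}\big).\tag{14}$$

It remains to bound the increments. Let $F\in\mathbb R^{(j-r)\times j}$ be standard Gaussian, and put
$$J=(F^\top F+\lambda I)^{-1},\qquad t=\mathbf{Tr}(J),\qquad s=\mathbb Et,\qquad s'=s-r/\lambda\ge0.$$
Gaussian integration by parts gives
$$\mathbb E[j-\lambda t]=\mathbb E\langle F,FJ\rangle=\mathbb E\big[(j-r)t-\|FJ\|_F^2-(j-\lambda t)t\big].$$
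Since $\lambda\ge1$, we have $\|FJ\|_F^2\le t\le\lambda t$, and therefore $\mathbb E[\lambda t^2-rt]\le j$. By Jensen's inequality and $s'\le s$,
$$\lambda ss'\le j,\qquad\lambda s'\le\sqrt{\lambda j}\le r,\qquad\lambda s\le2r.\tag{15}$$

Append a Gaussian row $g^\top$ to $F$, obtaining $F_+$. This multiplies $\det(F^\top F+\lambda I)$ by $1+g^\top Jg$, which has mean $1+s$. Then append a Gaussian column $g'$. This multiplies the determinant by
$$\lambda+\lambda g'^\top(F_+F_+^\top+\lambda I)^{-1}g'.$$
This factor has mean at most $\lambda+\lambda s'+1$, because
$$\mathbf{Tr}\big((F_+F_+^\top+\lambda I)^{-1}\big)=\mathbf{Tr}\big((F_+^\top F_++\lambda I)^{-1}\big)-\frac{r-1}\lambda\le t-\frac{r-1}\lambda .$$
By Jensen's inequality, (15) and $1\le\lambda\le r$,
$$h_{j+1}-h_j\le\ln\big((1+s)(2\lambda+\lambda s')\big)\le\ln(j+7r).$$
Also $\mathbb E\ln\chi_n^2\ge-\ln\mathbb E[1/\chi_n^2]=\ln(n-2)$ for $n>2$. Since $j-2r\ge d/2$, each term of (14) is at most
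$$\ln\frac{j+7r}{j-2r}\le\frac{18r}d.$$
Thus $\mathbb E\nu\le18mr/(d\ln2)\le26mr/d$. ■
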